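# Computational Limits of Deep Density-Ratio Estimation: Composition Squares the Smoothness but Does Not Remove the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a log-density ratio on $[0,1]^d$ is a composition of $\beta$-smooth functions of $t$ variables each. With unlimited computation it can be estimated at the rate $n^{-2\beta/(2\beta+t)}$, whose exponent is free of $d$. We study what remains of this rate in polynomial time. We construct a polynomial-time estimator whose rate has $t+(d-t)/\beta$ in place of $t$, as though the target had smoothness $\beta^2$ in all but $t$ directions. Up to logarithms, this is the exact minimax rate for statistical query algorithms. Assuming that local pseudorandom generators exist, we prove that every polynomial-time estimator suffers the curse of dimensionality. For deep Lipschitz compositions, the best exponent is exactly that of an unstructured Lipschitz function of $d$ variables. The same obstruction can rule out root-$n$ estimation of the KL divergence when it is statistically possible.

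**Keywords:** Density ratio; Compositional functions; Curse of dimensionality; Computational lower bound; KL divergence.

## 1. Introduction

Let $p^*$ and $q^*$ be densities on $[0,1]^d$, and let $S_p$ and $S_q$ be independent samples of size $n$ from them. We wish to estimate $D^*=\log(q^*/p^*)$ and $\mathrm{KL}(q^*\|p^*)=E_{q^*}D^*$. For smoothness $\beta$, write

$$\rho_n(k)=n^{-2\beta/(2\beta+k)},$$

and call $k$ the *effective dimension* of this rate.

Zheng, Shen, Lin and Huang (2026) analyze the global minimizer of an empirical Bregman score over deep ReLU networks. For a $\beta$-Hölder target they obtain squared error $\rho_n(d)$, up to logarithms, and they reduce $d$ when the data lie near a manifold.

When the data fill the space, the usual explanation for the success of deep networks is compositional structure. If the target is built from functions of $t$ variables, global minimization attains $\rho_n(t)$ up to logarithms (Horowitz and Mammen, 2007; Bauer and Kohler, 2019; Schmidt-Hieber, 2020; Kohler and Langer, 2021; Nagler and Langer, 2026). These results do not say whether any feasible algorithm attains that rate, or what the best feasible rate is.

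We make four contributions.

1. We give a polynomial-time estimator with effective dimension
$$d_*=t+(d-t)/\beta .$$
It applies to every fixed architecture with $\beta$-smooth gates of $t$ inputs, and to arbitrary $p^*$.
2. Under a standard cryptographic assumption, we show that no polynomial-time estimator has a dimension-free exponent. This covers any network of polynomial size trained for polynomially many steps. We find the exact exponent for deep Lipschitz compositions, and for deep $\beta$-smooth compositions whose overall smoothness exceeds $\beta^3$.
3. Without unproved assumptions, we show that $d_*$ is exactly optimal for statistical query algorithms. We also show that U-statistics of slowly growing polynomial order cannot have effective dimension below $d/\beta$.
4. We derive consequences for root-$n$ inference on the KL divergence.

Table 1: Effective dimensions for compositions with sufficiently many gates, ignoring arbitrarily small losses.

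| Estimators | Upper bound | Lower bound |
|---|---|---|
| Unlimited computation (known) | $t$ | $t$ |
| Statistical queries | $d_*$ | $d_*$ |
| Polynomial time, $\beta=1$ | $d$ | $d$, under Assumption 6 |
| Polynomial time, $\beta>1$ | $d_*$ | $d/\beta^2$, under Assumption 6 |
| Polynomial time, $\beta>1$ | $d_*$ | $cd/\beta$, under the conjecture stated after Theorem 8 |

Section 2 sets up the problem. Section 3 contains the main results, and Section 4 the unconditional lower bounds. Sections 5 and 6 discuss related work and open questions. All proofs are in the appendices.

**Notation.** We write $\|f\|_p^2=E_pf^2$. Constants $c,C>0$ may depend on all fixed parameters, including $d$, but not on $n$ or on grid sizes. All bounds are asserted for sufficiently large $n$.

## 2. Compositional density ratios and efficient estimators

Fix integers $1\le t\le d$ and $S\ge1$, and real numbers $\beta\ge1$ and $M\ge1$.

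**Definition 1 (Hölder class)** *The class $\mathcal H^\beta(\Omega,M)$ contains the functions on $\Omega$ whose partial derivatives of order at most $k=\lceil\beta\rceil-1$ are bounded by $M$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $M$.*

**Definition 2 (Compositional class)** *The class $\mathcal N_S$ contains the functions $h_S$ obtained from a recursion*

$$h_v(z)=g_v\big(\Lambda_v(z,h_1(z),\dots,h_{v-1}(z))\big),\qquad v=1,\dots,S.$$

*Each gate $g_v$ belongs to $\mathcal H^\beta(\mathbb R^t,M)$, and each $\Lambda_v$ is a linear map into $\mathbb R^t$ with entries in $[-1,1]$. The model $\mathcal P_S$ contains all pairs of densities $(p^*,q^*)$ with $q^*=e^{D^*}p^*$ for some $D^*\in\mathcal N_S$.*

For $t\ge2$, the linear maps can themselves be implemented by gates. Up to the values of $S$ and $M$, this is then the usual hierarchical composition model with common smoothness. For $t=1$ it is a network with unknown activation functions.

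The risk of $\widehat D$ over a model $\mathcal P$ is

$$\mathcal R_n(\widehat D,\mathcal P)=\sup_{(p^*,q^*)\in\mathcal P}E\|\widehat D-D^*\|_{p^*}^2 .$$

Since $|D^*|\le M$, measuring the error under $q^*$ changes only constants.

**Definition 3 (Efficient estimator)** *An estimator is efficient if it is computed by randomized Boolean circuits of size polynomial in $n$. The circuits read polynomially many leading bits of the observations and, for $\widehat D(z)$, of the point $z$.*

The degree of the polynomial may depend on $d,t,\beta$ and $S$. In this paper, "efficient" always refers to computation.

## 3. Main theoretical results

### 3.1 An efficient estimator

Searching over all gates takes exponential time. The following lemma replaces this search by many small, separate searches.

**Lemma 4 (Local approximation)** *Let $B\ge2$ be an integer and let $Q\subset[0,1]^d$ be a grid cube of side $1/B$. There is an explicit list $\mathcal L_Q$ of at most $B^C$ linear spaces of functions on $Q$, each of dimension at most*

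$$W=CB^{t(\beta-1)}\log^C(2B),$$

*with the following property. Every $f\in\mathcal N_S$ is within $CB^{-\beta^2}\log^C(2B)$ of one of these spaces, uniformly on $Q$.*

The exponent $\beta^2$ arises in two steps. On $Q$, the input of each gate is within $O(B^{-\beta})$ of a polynomial, and there are only polynomially many candidates for it. Once the input is located to this accuracy, a Taylor expansion of the gate has error $O(B^{-\beta^2})$. The main work is to keep the exponent of $W$ from growing with the number of gates.

The estimator is defined as follows.

1. Draw independent fair signs $Y_1,\dots,Y_n$. Let $Z_i$ be the $i$th point of $S_q$ if $Y_i=1$, and the $i$th point of $S_p$ otherwise. Then $E[Y\mid Z=z]=f^*(z):=\tanh(D^*(z)/2)$.
2. Partition the domain into cubes of side $1/B$, where $B=\lceil n^{1/(\beta(2\beta+d_*))}\rceil$. Lemma 4 applies to $f^*$, with one more gate and a larger $M$.
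3. On each cube $Q$, regress $Y$ on every space in $\mathcal L_Q$ and keep the fit with the smallest residual sum of squares.
4. Clip the resulting function $\widehat f$ at $\pm\tanh(M/2)$ and set $\widehat D=2\operatorname{artanh}\widehat f$.

**Theorem 5 (Polynomial-time error bound)** *This estimator has an efficient implementation satisfying*

$$\mathcal R_n(\widehat D,\mathcal P_S)\le C\rho_n(d_*)\log^Cn .$$

Since $d_*/\beta=t/\beta+(d-t)/\beta^2$, this is the rate for smoothness $\beta$ in $t$ directions and $\beta^2$ in the others. It improves polynomially on $\rho_n(d)$ whenever $\beta>1$ and $t<d$.

### 3.2 Lower bounds for all efficient estimators

A sequence of random strings, indexed by $N$ and of length polynomial in $N$, is *pseudorandom* if every family of polynomial-size circuits distinguishes it from uniform strings with advantage $N^{-\omega(1)}$.

**Assumption 6** *There are a locality $L$, a stretch exponent $\tau>1$, and maps $G_N:\{0,1\}^N\to\{0,1\}^{\lceil N^\tau\rceil}$ for all large $N$, with two properties. Each output bit depends on at most $L$ input bits, and the image of a uniform seed is pseudorandom.*

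This is the existence of a local pseudorandom generator with polynomial stretch. It is widely used in cryptography (Ishai et al., 2008; Jain, Lin and Sahai, 2021), and the main candidate comes from Goldreich (2000).

**Theorem 7 (Curse of dimensionality)** *Suppose Assumption 6 holds, and let $\alpha>\beta^3$. Let $\mathcal P_{S,\alpha}$ consist of the pairs in $\mathcal P_S$ with $p^*\equiv1$ and $D^*\in\mathcal H^\alpha([0,1]^d,M)$. There is a fixed $S$ such that every efficient estimator satisfies*

$$\mathcal R_n(\widehat D,\mathcal P_{S,\alpha})\ge c\,n^{-2\alpha/(2\alpha+d)} .$$

Piecewise polynomial least squares attains this bound up to a factor $\log n$, by Lemma 16, without using the compositional structure. The theorem therefore identifies the polynomial-time minimax exponent on $\mathcal P_{S,\alpha}$. It is the Hölder exponent of Zheng et al. (2026), although $\rho_n(t)$ is statistically attainable.

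When $\beta=1$, we may let $\alpha$ decrease to 1. Theorems 5 and 7 then show that $2/(2+d)$ is the best exponent that efficient estimators attain on every $\mathcal P_S$. For $t=1$, the statistical exponent is $2/3$.

A generator with better parameters gives a stronger bound for large $\beta$.

**Theorem 8** *Suppose Assumption 6 holds with locality $L=d$ and stretch exponent $\tau$. There is a fixed $S$ such that every efficient estimator satisfies*

$$\mathcal R_n(\widehat D,\mathcal P_S)\ge c\,\rho_n(\tau/\beta).$$

For suitable predicates and large $L$, Goldreich's generator is conjectured to allow $\tau\ge c_0L$ with an absolute constant $c_0$; see Applebaum and Lovett (2018) for supporting evidence. Under that conjecture, the optimal effective dimension is within an absolute factor of $t+d/\beta$.

### 3.3 An application to the KL divergence

Compute $\widehat D$ from $\lfloor n/\log n\rfloor$ points of each sample. Let $\widehat E_p$ and $\widehat E_q$ average over the remaining points. As in Nguyen, Wainwright and Jordan (2010), use the variational formula

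$$\widehat{\mathrm{KL}}=\widehat E_q\widehat D-\widehat E_pe^{\widehat D}+1 .$$

**Corollary 9** *(a) If $2\beta^2>d+t(\beta-1)$, then for every pair in $\mathcal P_S$,*

$$\sqrt n\,(\widehat{\mathrm{KL}}-\mathrm{KL})\to N\big(0,\ \mathrm{Var}_{q^*}D^*+\mathrm{Var}_{p^*}e^{D^*}\big)$$

*in distribution.*

*(b) In the setting of Theorem 7, every efficient estimator of $\mathrm{KL}$ has worst-case mean absolute error at least $c\,n^{-4\alpha/(4\alpha+d)}$. In the setting of Theorem 8, the bound is $c\,n^{-4\beta^2/(4\beta^2+\tau)}$.*

With unlimited computation, the argument for (a) needs only $\beta>t/2$. By (b), efficient root-$n$ estimation is impossible for large $S$ when $d>4\beta^3$. For fixed $t$, the conjecture above places the polynomial-time threshold at $\beta\asymp\sqrt d$.

## 4. Unconditional lower bounds

### 4.1 Statistical query algorithms

We use a variance-sensitive form of the statistical query model (Kearns, 1998; Feldman et al., 2017). The algorithm knows $p^*$ and adaptively submits functions $\phi$ with $\|\phi\|_{p^*}\le1$. For each one it receives a number within $n^{-1/2}$ of $E_{q^*}\phi$. Its risk is the worst case over valid answers. This models methods that use the data only through averages, such as gradients, known to sampling accuracy.

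**Theorem 10 (Exact rate for statistical queries)** *Let $S\ge d-t+1$. Some algorithm making polynomially many queries has risk at most $C\rho_n(d_*)\log^Cn$ over $\mathcal P_S$. Every algorithm making polynomially many queries has risk at least $c\rho_n(d_*)\log^{-C}n$.*

For $t=1$, the hard functions have the form $g(z_1+\sum_{i\ge2}g_i(z_i))$. The obstruction therefore already occurs in the additive model with an unknown link, when the link need not be monotone.

### 4.2 Estimators of low order

Spectral methods sometimes outperform statistical queries (Dudeja and Hsu, 2021), so we also consider a low-degree model (compare Schramm and Wein, 2022).

An estimator has *order $r$* if $\widehat D(z)$ is a finite sum of square-integrable terms, each depending on $z$, on $S_p$, and on at most $r$ points of $S_q$. The terms may use knowledge of $p^*$ and need not be efficiently computable.

**Theorem 11** *For every $\eta\in(0,1)$, there are $S$ and $\eta'>0$ such that every estimator of order at most $n^{\eta'}$ satisfies*

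$$\mathcal R_n(\widehat D,\mathcal P_S)\ge c\,\rho_n\big((d-\eta)/\beta\big).$$

## 5. Related work: statistical rates and hardness of learning

For density ratios, Zheng et al. (2026) and Xu, Yu and Huang (2025) obtain Hölder rates by minimizing over networks. Holzmann and Meister (2026) use local polynomials and obtain root-$n$ KL inference when $\beta>d/2$. Corollary 9(a) uses the same standard sample-splitting argument; its weaker smoothness condition comes from Theorem 5.

The closest precursor of Lemma 4 is the work of Juditsky, Lepski and Tsybakov (2009). They study a single composition $g\circ h$ with scalar $h$ and exploit its extra smoothness along local level sets. Lemma 4 allows any fixed number of interacting gates. Its product estimate uses the sparse-grid idea (Bungartz and Griebel, 2004).

Cryptographic gaps in sample complexity go back to Decatur, Goldreich and Ron (1999). Daniely and Vardi (2021) use local generators to prove hardness of learning neural networks as the dimension and network size grow. Here both the dimension and the number of gates are fixed, and hardness appears in the exponent of $n$. The fine-scale values of the gates store the seed, and smoothness limits the amplitude at which they can compute with it.

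The instance in Theorem 10 is a rank-one tensor of the kind studied by Dudeja and Hsu (2021). Theorem 11 uses Siegel's (2004) idea of obtaining high independence from table lookups with unique neighbors. The bounds for independent signs are the classical arguments of Assouad and Ingster (see Tsybakov, 2009; Birgé and Massart, 1995).

## 6. Conclusions

Compositional structure helps efficient estimators, but much less than minimax theory suggests. It raises the smoothness from $\beta$ to $\beta^2$ in $d-t$ directions. Under Assumption 6, it does not remove those directions.

Our results have three limitations. The bounds against all efficient estimators are conditional. For $\beta>1$, they do not determine the exact polynomial-time exponent on the full model $\mathcal P_S$, where we prove exactness only for statistical queries. Finally, the running time in Theorem 5 is a polynomial of high degree, and we do not know whether gradient training of a standard network attains the same rate.

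## Appendix A. Proofs and technical details

### A.1 Upper bounds

**Proof of Lemma 4.** Put $b=1/B$, $s_k=2^{-k}b$ and $\ell=\lfloor(\beta-1)\log_2B\rfloor$. Then $b^\beta\le s_\ell<2b^\beta$.

*Step 1: the spaces.* Let $u_v(z)\in\mathbb R^t$ be the input of gate $v$. Since $\beta\ge1$, composition preserves $\beta$-Hölder smoothness, so $u_v$ has Hölder norm at most $C$. Hence there is a polynomial map $P_v$ of degree less than $\beta$ with

$$\|u_v-P_v\|\le Cb^\beta\quad\text{on }Q.$$

Its coefficients, in coordinates centered at a corner of $Q$, can be taken to be multiples of $B^{-\lceil\beta\rceil}$ bounded by $C$. There are at most $B^C$ tuples $(P_1,\dots,P_S)$ of this form.

For any such tuple, define $c_{v,k}=s_k\lfloor P_v/s_k\rfloor$ coordinatewise. Since $P_v(Q)$ has diameter at most $Cb$, this function takes at most $C2^{tk}$ values on $Q$.

Let $V_j(r)$ be the span of all functions

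$$(\text{polynomial in }z\text{ of degree}\le r)\times(\text{function of }c_{1,k_1},\dots,c_{S,k_S}),\qquad \sum_vk_v\le j .$$

The function $c_{v,k}$ determines $c_{v,k'}$ for $k'\le k$. Therefore

$$\dim V_j(r)\le C_r(j+1)^S2^{tj},\qquad V_j(r)V_{j'}(r')\subset V_{j+j'}(r+r'). \tag{1}$$

All degrees below are bounded by a constant, and we omit them. The list $\mathcal L_Q$ consists of the spaces $V_\ell$, one for each tuple. From now on, fix a tuple that approximates the inputs $u_v$.

*Step 2: products.* Call a function $\phi$ on $Q$ *regular* if $|\phi|\le C$ and, for each $j\le\ell$, some $\phi_j\in V_j$ satisfies

$$\|\phi-\phi_j\|_\infty\le C(j+1)^C2^{-\beta j}.$$

A product of two regular functions is regular, with larger constants. Indeed, set $\phi_{-1}=\phi'_{-1}=0$. By (1),

$$\sum_{i+i'\le j}(\phi_i-\phi_{i-1})(\phi'_{i'}-\phi'_{i'-1})\in V_j .$$

This differs from $\phi_j\phi'_j$ by at most $(j+1)^2$ terms with $i+i'>j$. Each of these terms, and also $\phi\phi'-\phi_j\phi_j'$, is bounded by $C(j+1)^C2^{-\beta j}$.

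*Step 3: induction over gates.* We claim that

$$\operatorname{dist}_\infty(h_v,V_j)\le C(j+1)^Cs_j^\beta\qquad(0\le j\le\ell). \tag{2}$$

Assume (2) for all earlier gates. The input $u_v$ is a linear combination of these gates and of $z$. Hence each coordinate of $e=(u_v-P_v)/b^\beta$ is regular. By Step 2, so is each monomial $e^\nu$ of bounded degree.

Let $T_k(z)$ be the Taylor polynomial of $g_v$ of degree $\lceil\beta\rceil-1$, centered at $c_{v,k}(z)$ and evaluated at $u_v(z)$. For $k\le\ell$ we have $\|u_v-c_{v,k}\|\le Cs_k$, so

$$|h_v-T_k|\le Cs_k^\beta. \tag{3}$$

Let $k\ge1$. At the point $c_{v,k}$, the $\nu$th derivatives of the Taylor polynomials at levels $k$ and $k-1$ differ by $O(s_k^{\beta-|\nu|})$. Consequently,

$$T_k-T_{k-1}=s_k^\beta\sum_{|\nu|<\beta} a_{k,\nu}\Big(\frac{P_v-c_{v,k}}{s_k}+\frac{b^\beta}{s_k}e\Big)^\nu=s_k^\beta\sum_{|\nu|<\beta} A_{k,\nu}e^\nu .$$

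Here each $a_{k,\nu}$ is a bounded function of $c_{v,k}$. Each $A_{k,\nu}$ lies in $V_k$ and is bounded by $C$, because $(P_v-c_{v,k})/s_k\in[0,1)^t$ and $b^\beta\le s_k$.

Substituting $u_v=P_v+b^\beta e$ in $T_0$ similarly gives $T_0=A+s_0^\beta\sum_\nu A_{0,\nu}e^\nu$, with bounded $A,A_{0,\nu}\in V_0$.

Now write $T_j=T_0+\sum_{k=1}^j(T_k-T_{k-1})$. In the term of level $k$, replace $e^\nu$ by its approximant in $V_{j-k}$. The result belongs to $V_j$ by (1), and each replacement costs at most

$$C(j+1)^Cs_k^\beta2^{-\beta(j-k)}=C(j+1)^Cs_j^\beta .$$

Together with (3), this proves (2). Taking $v=S$ and $j=\ell$ completes the proof. ∎

**Proof of Theorem 5.** The pairs $(Z_i,Y_i)$ are i.i.d., and $Z_i$ has density $(p^*+q^*)/2$. Before clipping, $\widehat f$ is the least squares estimator over a union of at most $B^{CB^d}$ linear spaces, each of dimension at most $B^dW$. By Sauer's lemma, this union has pseudo-dimension at most

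$$CB^d(W+\log B)\le CB^{\beta d_*}\log^Cn .$$

Lemmas 4 and 16 give

$$E\|\widehat f-f^*\|^2_{(p^*+q^*)/2}\le C\big(B^{\beta d_*}/n+B^{-2\beta^2}\big)\log^Cn\le C\rho_n(d_*)\log^Cn .$$

Clipping at $\pm\tanh(M/2)$ cannot increase the error, and $\operatorname{artanh}$ is Lipschitz on that range. This proves the risk bound.

For the implementation, round all observations and evaluation points to $\lceil\log_2n\rceil$ bits. Since $f^*$ is Lipschitz, this changes the regression function by $O(1/n)$, and Lemma 16 applies to the rounded data. Each space has an explicit spanning set of polynomial size, consisting of monomials times indicators. We therefore solve polynomially many rational least squares problems of polynomial size. ∎

**Proof of Corollary 9(a).** Condition on the training points. The bias of $\widehat{\mathrm{KL}}$ is

$$-E_{q^*}\big[e^{\widehat D-D^*}-1-(\widehat D-D^*)\big]=O(\|\widehat D-D^*\|_{p^*}^2).$$

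The hypothesis says that $d_*<2\beta$, so the bias is $o_p(n^{-1/2})$ by Theorem 5.

Replacing $\widehat D$ by $D^*$ in the centered averages changes them by a term with conditional variance $O(\|\widehat D-D^*\|_{p^*}^2/n)=o_p(1/n)$. The central limit theorem finishes the proof. ∎

### A.2 Computing with smooth gates

**Lemma 12 (Table lookup)** *Let $0<s\le1$ and $k\le t$. For every table $\phi:\mathbb Z^k\to[-cs^\beta,cs^\beta]$, there is a gate $g$ of $k$ variables such that $g(u)=\phi(y)$ whenever $\|u-sy\|_\infty\le s/4$.*

**Proof.** Take $g(u)=\sum_y\phi(y)\chi(u/s-y)$, where $\chi$ is smooth, equals 1 on $[-1/4,1/4]^k$, and is supported in $(-1/2,1/2)^k$. The supports are disjoint, so the Hölder norm of $g$ is at most $Cs^{-\beta}\|\phi\|_\infty\le M$. ∎

We next describe the hard distributions. Fix a small rational $\gamma\le1/4$. For $x\in\{0,\dots,B-1\}^d$, define the *cell* $Q_x=(x+[0,1)^d)/B$ and its *core* $(x+[0,\gamma]^d)/B$.

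Let $\kappa$ be a nonzero 1-periodic piecewise polynomial with rational coefficients and knots, and with $|\kappa|\le1$. We require it to be supported in $[0,\gamma]$ modulo 1, odd about $\gamma/2$, and as many times differentiable as needed. Put

$$\omega(z)=\prod_{i=1}^d\sin\kappa(Bz_i).$$

This function vanishes outside the cores. On every cell it has mean zero and a fixed positive mean square.

Given a set $A$ of $m$ cells, let $p$ be uniform on their union. For $\sigma\in\{\pm1\}^A$ and $\varepsilon\le1/2$, define

$$q_\sigma=(1+\varepsilon\sigma(x)\omega)\,p\quad\text{on }Q_x,\qquad D_\sigma=\log(q_\sigma/p). \tag{4}$$

A *wire* is a linear combination of coordinates and gate outputs with coefficients in $[-1,1]$. It *carries* an integer $y(x)$ at scale $s$ if it is within $s/4$ of $sy(x)$ on the core of each cell in $A$.

**Lemma 13 (Output layer)** *Let $J$ be fixed and $s\le cB^{-\beta}$. Suppose that gate outputs $h_1,\dots,h_J$ equal $sy_1(x),\dots,sy_J(x)$ on the cores, where $y_j(x)\in\{0,1\}$. Suppose that $\sigma(x)$ is a function of these $J$ bits. Then, for $\varepsilon\le cs^\beta$, a bounded number of further univariate gates computes $D_\sigma$ on the cells in $A$.*

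**Proof.** Add the gates $s\kappa(Bz_i)$, which are admissible because $s\le cB^{-\beta}$. Put $\tilde y=\sum_j2^{j-1}h_j/s$. Discrete Fourier interpolation gives a trigonometric polynomial $\Pi$ of period $2^J$, with bounded degree and coefficients, such that $\Pi(\tilde y)=\sigma(x)$ on the cores. Since $\omega$ vanishes elsewhere, $\Pi(\tilde y)\omega=\sigma(x)\omega$ on the entire cells.

The product-to-sum formulas give

$$\Pi(\tilde y)\omega=\sum_ka_k\cos(\theta_k+\varphi_k),$$

with boundedly many terms and bounded $a_k$. Each $\theta_k$ is a linear combination, with bounded coefficients, of the $h_j/s$ and the $\kappa(Bz_i)$. Thus $s\theta_k/C_1$ is a wire for a suitable constant $C_1$.

Apply to this wire the gate $u\mapsto C_2\varepsilon a_k\cos(C_1u/s+\varphi_k)$. The sum of the outputs is $C_2\varepsilon\sigma(x)\omega$. Finally, apply a gate that equals $\log(1+u/C_2)$ on $[-1,1]$.

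The last gate is admissible when $C_2$ is large. Once $C_2$ is fixed, the cosine gates are admissible and $C_2\varepsilon\le1$ for $\varepsilon\le cs^\beta$. ∎

**Lemma 14 (From signs to risk)** *For each large $N$, consider (4) with $B\le N^C$, $m\asymp N^u$, $\varepsilon\asymp N^{-v}$ and a random $\sigma$, where $u,v>0$. Suppose that $(p,p)$ and all the resulting pairs $(p,q_\sigma)$ lie in $\mathcal P$. Put $a=u/v$.*

*(i) If $\sigma$ is pseudorandom, every efficient $\widehat D$ has risk at least $cn^{-2/(2+a)}$ over $\mathcal P$. Every efficient KL estimator has worst-case mean absolute error at least $cn^{-4/(4+a)}$.*

*(ii) If, for some $w>0$, every set of at most $N^w$ signs is independent and uniform, the first bound holds for all estimators of order at most $n^{\eta'}$, for some $\eta'>0$.*

**Proof.** *Step 1: independent signs.* First let $\sigma$ be uniform on $\{\pm1\}^A$.

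Flipping one sign changes $D_\sigma$ by at least $2\varepsilon|\omega|$ on that cell. The KL divergence between the two laws of the data is at most $Cn\varepsilon^2/m$. Choose $N\asymp n^{1/(u+2v)}$ so that this is at most $1/2$. Summing the two-point bounds over the cells, every estimator satisfies

$$E_\sigma E\|\widehat D-D_\sigma\|_p^2\ge c\varepsilon^2\asymp n^{-2/(2+a)} . \tag{5}$$

For the divergence, let $\sigma'$ be an independent copy of $\sigma$. Then

$$1+\chi^2(E_\sigma q_\sigma^{\otimes n}\,\|\,p^{\otimes n})=E\Big(1+\frac{\varepsilon^2\|\omega\|_p^2}m\sum_x\sigma(x)\sigma'(x)\Big)^n\le\exp\Big(\frac{n^2\varepsilon^4}{2m}\Big).$$

This time choose $N\asymp n^{2/(u+4v)}$ so that the right side is at most 2. The total variation distance is then at most $1/2$. Also, $\mathrm{KL}(q_\sigma\|p)\ge c\varepsilon^2$ for every $\sigma$. Thus every estimator $\widehat T$ satisfies

$$E_{(p,p)}|\widehat T|+E_\sigma E|\widehat T-\mathrm{KL}(q_\sigma\|p)|\ge c\varepsilon^2\asymp n^{-4/(4+a)} . \tag{6}$$

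*Step 2: pseudorandom signs.* Clip the estimators to the known ranges of their targets, so that the losses are bounded.

Given $\sigma$, a circuit of polynomial size can simulate the data and an evaluation point, up to exponentially small error. The set $A$ is hard-wired, and $q_\sigma$ is sampled by rejection. The circuit runs the estimator and accepts with probability proportional to its loss.

Since $n$ and $N$ are polynomially related, pseudorandomness implies that the left sides of (5) and (6) change by only $n^{-\omega(1)}$. This proves (i).

*Step 3: limited independence.* Consider an estimator of order $r$. Each term in the expansion of $(\widehat D(z)-D_\sigma(z))^2$ involves at most $2r$ observations from $q_\sigma$, together with the sign at $z$. The density $q_\sigma$ is affine in $\sigma$, so the expected loss is a polynomial in $\sigma$ of degree at most $2r+1$.

If $2r+1\le N^w$, its average is the same as under independent signs. Hence (5) gives (ii). ∎

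### A.3 Proofs of the conditional lower bounds

There are at most $2^{2^L}$ Boolean functions of $L$ bits. By keeping a constant fraction of the outputs of a local generator, we may assume that they all use one function $P$:

$$G(\xi)_j=P\big(\xi_{e_1(j)},\dots,\xi_{e_L(j)}\big),\qquad e_l(j)\in\{0,\dots,N-1\}. \tag{7}$$

**Proof of Theorem 7.** Composing the generator with itself squares its locality and its stretch exponent, and preserves pseudorandomness. We may therefore assume that $\tau(\alpha-\beta^3)>d\beta^2$. Let $G$ have the form (7), with $B\asymp N^\tau$ outputs.

*Step 1: a pseudorandom array.* Start with a uniform binary array $\Xi$ of shape $N\times\dots\times N$, with $d$ axes. Apply $G$ to every line along the first axis, then along the second, and so on. The result has shape $B\times\dots\times B$. Convert its entries to signs $\sigma(x)$.

A hybrid argument over the polynomially many lines shows that each stage maps a uniform array to a pseudorandom one. Later stages have polynomial-size circuits. A second hybrid argument, over the $d$ stages, shows that $\sigma$ is pseudorandom.

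By (7), $\sigma(x)$ is a function, the same for all $x$, of the $L^d$ bits

$$\Xi\big[e_{l_1}(x_1),\dots,e_{l_d}(x_d)\big],\qquad 1\le l_1,\dots,l_d\le L. \tag{8}$$

*Step 2: realization by gates.* Let $A$ contain all cells, so that $p\equiv1$. The coordinate $z_i$ carries $x_i$ at scale $1/B$. By Lemma 12, there are gate outputs

$$h_{i,l}=c_1B^{-\beta}e_l(x_i)/N\quad\text{on the cores}.$$

For each $(l_1,\dots,l_d)$, the wire $\sum_iN^{1-i}h_{i,l_i}$ carries the integer $\sum_iN^{d-i}e_{l_i}(x_i)$ at scale $s_1=c_1B^{-\beta}N^{-d}$. This integer determines the address in (8).

A second lookup produces each bit in (8) at a scale $s_2\asymp s_1^\beta$. Lemma 13 then computes $D_\sigma$ for every

$$\varepsilon\le cs_2^\beta\asymp B^{-\beta^3}N^{-d\beta^2}.$$

The number of gates does not depend on $N$.

*Step 3: conclusion.* By the choice of $\tau$, we may take $\varepsilon=cB^{-\alpha}$. For small $c$, the function $D_\sigma$ also belongs to $\mathcal H^\alpha([0,1]^d,M)$, since it consists of disjoint bumps of height $O(\varepsilon)$ and width of order $1/B$. Apply Lemma 14(i) with $m=B^d$ and $a=d/\alpha$. ∎

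**Proof of Theorem 8.** Use (7) with $L=d$, and take $B=N$. Let $A$ be the set of tuples $(e_1(j),\dots,e_d(j))$. These tuples are distinct for large $N$, since otherwise two outputs would always agree. Thus $m\asymp N^\tau$, and

$$\sigma(x)=(-1)^{P(\xi_{x_1},\dots,\xi_{x_d})},\qquad x\in A,$$

is pseudorandom.

Lemma 12 produces the bits $\xi_{x_i}$ at a scale of order $N^{-\beta}$. Lemma 13 then allows $\varepsilon\asymp N^{-\beta^2}$. Apply Lemma 14(i) with $a=\tau/\beta^2$. ∎

Corollary 9(b) is the second assertion of Lemma 14(i), applied to these two constructions.

### A.4 Proofs of the results in Section 4

**Proof of Theorem 10.** *Upper bound.* Lemma 4 applies to $R=e^{D^*}$, with one more gate and a larger $M$. Use the same $B$ as in Theorem 5, and work in $L^2(p^*)$ on one cube $Q$.

For each pair $V,V'\in\mathcal L_Q$, query an orthonormal basis of $V+V'$. This gives a function $\widehat R_{V,V'}$ within $\Delta=(2W/n)^{1/2}$ of the projection of $R$ onto $V+V'$. Choose $\widehat V$ to minimize

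$$\Gamma(V)=\max_{V'}\|\widehat R_{V,V'}-\widehat R_{V,V}\| .$$

Let $V^*$ be the space closest to $R$, at distance $\delta_Q$. The estimate for any pair containing $V^*$ is within $\delta_Q+\Delta$ of $R$. Hence $\Gamma(V^*)\le2(\delta_Q+\Delta)$, and

$$\|\widehat R_{\widehat V,\widehat V}-R\|\le\Gamma(\widehat V)+\|\widehat R_{\widehat V,V^*}-R\|\le3(\delta_Q+\Delta).$$

Summing squares over the cubes gives error at most $C(B^{-2\beta^2}+B^{\beta d_*}/n)\log^Cn$. Clip to $[e^{-M},e^M]$ and take logarithms.

*Lower bound.* Let $K=\lceil C_1B^\beta\rceil$ with $C_1$ large, and let $s=1/(2dK)$. For each

$$x\in\{0,\dots,K-1\}^t\times\{0,\dots,B-1\}^{d-t}$$

and $\iota\in\{0,1\}$, consider the box defined by

- $z_1\in(2x_1+\iota)/(2K)+[0,s/4]$;
- $z_i\in x_i/K+[0,s/4]$ for $2\le i\le t$;
- $z_i\in x_i/B+[0,1/(4B)]$ for $i>t$.

Let $p$ be uniform on these $2m$ boxes, where $m=K^tB^{d-t}\asymp B^{\beta d_*}$. Take independent uniform sign tables $\sigma_0,\sigma_{t+1},\dots,\sigma_d$, and put

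$$\sigma(x)=\sigma_0(x_1,\dots,x_t)\prod_{i>t}\sigma_i(x_i),\qquad q_\sigma=\big(1+\varepsilon(-1)^\iota\sigma(x)\big)p .$$

For $i>t$, Lemma 12 gives a gate output $h_i=sy_i$, where $y_i=(1-\sigma_i(x_i))/2$. On each box, $z_1+\sum_{i>t}h_i$ is within $s/4$ of

$$s\Big(d(2x_1+\iota)+\sum_{i>t}y_i\Big).$$

Since $\sum_{i>t}y_i<d$, this value determines $x_1$, $\iota$ and $\prod_{i>t}\sigma_i(x_i)$. One final lookup, which also reads $z_2,\dots,z_t$, computes $D_\sigma=\log(q_\sigma/p)$ with $\varepsilon\asymp s^\beta\asymp B^{-\beta^2}$. We have used $d-t+1$ gates.

For a fixed query $\phi$, the Cauchy–Schwarz inequality gives

$$E_{q_\sigma}\phi-E_p\phi=\varepsilon\sum_x\phi_x\sigma(x),\qquad\sum_x\phi_x^2\le1/m .$$

The $\sigma(x)$ are distinct monomials of degree $r=d-t+1$ in independent signs. By Lemma 17, the absolute value of this difference exceeds $\varepsilon m^{-1/2}\log^rn$ with probability at most $e^{-c\log^2n}$. Choose the smallest $B$ for which $\varepsilon m^{-1/2}\log^rn\le n^{-1/2}$. Then $\varepsilon^2\ge c\rho_n(d_*)\log^{-C}n$.

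Let the oracle answer $E_p\phi$ whenever that answer is valid. Fix the algorithm's internal randomness, and consider the queries it makes when all answers are $E_p\phi$. By a union bound, all these answers are valid for a set of $\sigma$ of probability $1-o(1)$.

On this set the output does not depend on $\sigma$. The set and the law of $\sigma$ are invariant under $\sigma\mapsto-\sigma$, and $\|D_\sigma-D_{-\sigma}\|_p\ge2\varepsilon$. The average squared error is therefore at least $(1-o(1))\varepsilon^2$. ∎

For Theorem 11, define $\lambda_j(x)=\sum_{i=1}^dj^{i-1}x_i$ for $1\le j\le J$. Any $d$ of these linear forms are independent. Call a nonempty set $U$ of grid points *closed* if, for every $x\in U$ and every $j$, there is a *partner* $y\in U\setminus\{x\}$ with $\lambda_j(y)=\lambda_j(x)$.

**Lemma 15** *Let $\eta\in(0,1)$ and $w=\eta/(4d)$. There is a fixed $J$ such that, for all large $B$, some $A\subset\{0,\dots,B-1\}^d$ with $|A|\asymp B^{d-\eta}$ has no closed subset of size at most $B^w$.*

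**Proof.** Choose $J$ so that $P\{\mathrm{Bin}(\lceil J/d\rceil,w)<d\}\le w$. Let $U$ be closed and of size $k$, and select one partner for each pair $(x,j)$. Two distinct points agree in at most $d-1$ forms. Thus each point has at least $J/d$ distinct selected partners.

Mark each point independently with probability $w$. Let $U_0$ contain the marked points and the points with fewer than $d$ distinct marked selected partners. Since $E|U_0|\le2wk$, some marking has $|U_0|\le2wk$.

Every point outside $U_0$ is determined by $d$ points of $U_0$ and $d$ distinct indices $j$. The number of closed sets of size $k$ is therefore at most

$$kB^{2wdk}(kJ)^{dk}=kB^{\eta k/2}(kJ)^{dk}.$$

Include each grid point in $A$ independently with probability $B^{-\eta}$. The expected number of closed subsets of size at most $B^w$ is at most

$$\sum_{k\ge1}k\,(J^dB^{-\eta/4})^k=o(1).$$

Also, $|A|\asymp B^{d-\eta}$ with probability tending to one. ∎

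**Proof of Theorem 11.** Take $A$ from Lemma 15 and independent uniform binary tables $T_1,\dots,T_J$. Set

$$\sigma(x)=(-1)^{\sum_jT_j[\lambda_j(x)]} .$$

Let $U\subset A$ be nonempty, with $|U|\le B^w$. Since $U$ is not closed, some table entry occurs exactly once in $\prod_{x\in U}\sigma(x)$, and this product has mean zero. It follows that every set of at most $B^w$ signs is independent and uniform.

Take $\gamma=1/(4dJ^d)$ in the definition of the cores. The wire $J^{-d}\lambda_j(z)$ then carries $\lambda_j(x)$ at scale $J^{-d}/B$. Lemma 12 produces the bits $T_j[\lambda_j(x)]$ at a scale of order $B^{-\beta}$, and Lemma 13 allows $\varepsilon\asymp B^{-\beta^2}$. Apply Lemma 14(ii) with $N=B$ and $a=(d-\eta)/\beta^2$. ∎

## Appendix B. Supporting lemmas

**Lemma 16 (Györfi et al., 2002, Theorem 11.5)** *Let $(Z_i,Y_i)$, $i\le n$, be i.i.d., with $|Y_i|\le1$, $Z_i\sim\mu$ and regression function $f^*$. Let $\widehat f$ be the least squares estimator over a class $\mathcal F$, truncated at $\pm1$. Then*

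$$E\|\widehat f-f^*\|_\mu^2\le\frac{C(1+\mathrm{Pdim}(\mathcal F))\log n}{n}+2\inf_{f\in\mathcal F}\|f-f^*\|_\mu^2 .$$

**Lemma 17 (O'Donnell, 2014, Theorem 9.23)** *Let $F$ be a nonzero polynomial of degree at most $r$ in independent uniform signs. For $y\ge(2e)^{r/2}$,*

$$P\{|F|\ge y\,(EF^2)^{1/2}\}\le\exp\{-r\,y^{2/r}/(2e)\}.$$
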